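# Dif-MAML with Adam: Sharp Thresholds for Stability and Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized meta-learning lets agents on a graph learn one launch model from tasks that none of them holds in full. The Dif-MAML algorithm of Kayaalp, Vlaski and Sayed has convergence guarantees for stochastic gradient updates, but its main experiments use Adam. We determine how far guarantees can be extended to that setting. Let $\kappa$ bound the condition number of the meta-losses. If $\kappa<3+2\sqrt2$, Dif-MAML with Adam is mean-square stable for every step size, network and dimension. This constant is optimal on every network with an even number of agents. Above it, the iterates can diverge even when all tasks are strongly convex quadratics with the same minimizer, on which centralized and non-cooperative Adam both succeed. We also find a second sharp threshold, $(\sqrt K+1)/(\sqrt K-1)$ for $K$ agents. Under symmetric task noise, it decides whether a common optimum is guaranteed to attract nearby iterates as the step size vanishes.

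## 1 Introduction

Model-agnostic meta-learning (MAML) searches for a launch model that adapts to a new task in a few gradient steps [Finn et al., 2017]. Dif-MAML distributes this search: each agent takes a local meta-gradient step and then averages with its neighbors. Kayaalp et al. [2020] prove that, with step size $\mu$, the network reaches an $O(\mu)$-mean-square-stationary point within $O(1/\mu^2)$ iterations. On the basis of experiments, they report that their conclusions extend to Adam and to several inner steps.

Local adaptive steps are known to bias the solution when agents prefer different models. This leaves open the most favorable case, in which all agents prefer the same model. Cooperation can be harmful even there. Give three agents the meta-loss

$$\tfrac12\big[w_1^2+(w_2-2w_1)^2+(w_3-2w_1)^2\big]$$

and its two cyclic shifts. All three are minimized at the origin. At $(1,1,1)$ their gradients are $(5,-1,-1)$, $(-1,5,-1)$ and $(-1,-1,5)$. Adam retains little more than the signs, so on every coordinate two agents out of three push away from the origin.

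This paper identifies when such failures can occur.

- We prove stability for $\kappa<\kappa^\star\triangleq3+2\sqrt2\approx5.83$. The proof uses a dissipation inequality that Adam satisfies on every input sequence.
- We construct divergent examples for every $\kappa>\kappa^\star$, on every network of even size, with two parameters and two tasks per agent. For odd $K$, the examples reach $\kappa^\star+O(1/K)$.
- We show that the $O(\mu)$ guarantee survives locally, up to a logarithm, for a common optimum and symmetric noise when $\kappa<(\sqrt K+1)/(\sqrt K-1)$. It can fail for every larger $\kappa$.

**Notation.** The symbol $\|\cdot\|$ is the Euclidean or spectral norm, $\mathbf 1$ is the all-ones vector, and $\mathbf 1_S$ is the indicator vector of $S$. Squares, roots and quotients of vectors are entrywise. The positive constants $c,C$ may change from line to line.

### 1.1 Problem Formulation

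There are $K$ agents with launch models in $\mathbb R^M$. At iteration $i$, agent $k$ independently samples tasks and data. These define a meta-loss $\overline Q_{k,i}(w)$, the average loss after adapting from $w$. We write $\mathcal F_i$ for the history through iteration $i$.

Our examples use quadratic tasks $\frac12(w-z)^{\mathsf T}R(w-z)$. After $N$ inner steps of size $\alpha$, such a task has meta-loss

$$\tfrac12(w-z)^{\mathsf T}\varphi(R)(w-z),\qquad \varphi(\lambda)=\lambda(1-\alpha\lambda)^{2N}.\tag{1}$$

For an interval $I$, every symmetric matrix with spectrum in $\varphi(I)$ equals $\varphi(R)$ for some $R$ with spectrum in $I$. We therefore specify quadratic examples through their meta-Hessians.

### 1.2 Related Work

Decentralized Adam-type methods were proposed by Nazari et al. [2019]. Chen et al. [2021] showed that they can converge to a non-stationary point, and Wang et al. [2021] analyzed the corresponding bias in federated learning. Those effects come from different local minimizers. Chen et al. [2020b] gave a divergent example for local AMSGrad in which some local losses are concave. These are the closest earlier results. To our knowledge, neither divergence on strongly convex losses with one common minimizer nor either threshold was previously known.

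Several ideas that we use come from other work. Ma et al. [2021] relate small-step Adam to sign descent. The interpretation of distributed sign methods as voting is due to Bernstein et al. [2018], and Chen et al. [2020a] connect it to coordinatewise medians. Karimireddy et al. [2019] show that sign descent can stall on a least-squares problem with singular components.

For one agent, Reddi et al. [2018] established that Adam can fail to converge. Dereich and Jentzen [2024] introduced the mean vector field that we use in Theorem 3, and Dereich et al. [2025] studied the role of symmetric noise. Xie and Li [2024] showed that the average Adam direction is asymptotically at most one in magnitude when $\beta_1\le\beta_2$. Lemma 1 is a one-step version of their bound.

## 2 Dif-MAML with Adam

### 2.1 The Adam Direction

Given inputs $g_1,g_2,\dots$ and $m_0=v_0=0$, Adam [Kingma and Ba, 2015] computes

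$$m_i=\beta_1m_{i-1}+(1-\beta_1)g_i,\qquad v_i=\beta_2v_{i-1}+(1-\beta_2)g_i^2,$$

$$\hat m_i=\frac{m_i}{1-\beta_1^i},\qquad \hat v_i=\frac{v_i}{1-\beta_2^i},\qquad u_i=\frac{\hat m_i}{\sqrt{\hat v_i}+\epsilon}.$$

### 2.2 Adapt-then-Combine with Local Moments

Dif-MAML exchanges models only, so we take each agent to keep its own moments. Agent $k$ feeds $g_{k,i}=\nabla\overline Q_{k,i}(w_{k,i-1})$ to Adam, obtains $u_{k,i}$, and sets

$$w_{k,i}=\sum_{\ell=1}^K a_{\ell k}\,(w_{\ell,i-1}-\mu u_{\ell,i}).\tag{2}$$

Initial models are deterministic unless stated otherwise. The *non-cooperative* strategy omits the averaging. The *centralized* strategy feeds the average gradient to a single copy of Adam.

## 3 Theoretical Results

### 3.1 Assumptions

Assumptions 1 and 2 hold throughout.

**Assumption 1 (Combination matrix).** The matrix $A=[a_{\ell k}]$ is doubly stochastic and primitive.

Hence $\tau\triangleq\sum_{i\ge1}\max_k\sum_\ell|(A^i)_{\ell k}-1/K|$ is finite. The centroid $w_{c,i}=\frac1K\sum_kw_{k,i}$ obeys $w_{c,i}=w_{c,i-1}-\mu\bar u_i$, where $\bar u_i=\frac1K\sum_ku_{k,i}$.

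**Assumption 2 (Adam parameters).** We have $0\le\beta_1\le\beta_2<1$, $\beta_2>0$ and $\epsilon>0$.

This includes the default parameters.

**Assumption 3 (Conditioning).** Every meta-loss satisfies $\nu I\preceq\nabla^2\overline Q_{k,i}\preceq LI$, with $\nu>0$. There is a point $w^o$ with $\mathbb E\|\nabla\overline Q_{k,i}(w^o)\|^2\le\sigma^2$ for all $k,i$.

Define

$$\kappa=\frac L\nu,\qquad \bar L=\frac{L+\nu}2,\qquad\gamma=\frac{\kappa-1}{\kappa+1}.$$

Then $\kappa<\kappa^\star$ is equivalent to $\gamma^2<1/2$. The stability proof uses the Hessian bounds only through

$$\|\nabla\overline Q_{k,i}(w)-\bar L(w-w^o)\|\le\gamma\bar L\|w-w^o\|+\|\nabla\overline Q_{k,i}(w^o)\|.\tag{3}$$

It therefore also covers non-convex meta-losses that satisfy (3).

### 3.2 Properties of the Adam Direction

The lemmas in this subsection concern scalar inputs. Set $P_0=Y_0=0$ and

$$P_i=\beta_1P_{i-1}+(1-\beta_1)g_i^2,\qquad Y_i=\beta_2Y_{i-1}+(1-\beta_2)P_i,$$

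$$\epsilon_0^2=(1-\beta_2)\epsilon^2,\qquad\Lambda_i=\log(1+Y_i/\epsilon_0^2),\qquad U^2=\frac{1-\beta_1}{1-\beta_2}.$$

**Lemma 1 (Size of the direction).** For every input sequence, $|u_i|\le U$ and

$$u_i^2\le1+\frac{1-U^{-2}}{1-\beta_2}\,(\Lambda_i-\Lambda_{i-1}).$$

*Proof.* See Appendix A.1.

The next inequality is the main tool. Its coefficient 2 determines $\kappa^\star$.

**Lemma 2 (Dissipation inequality).** Let $|x_{i+1}-x_i|\le h$ for all $i$, and let $0<\delta<1$. For every input sequence,

$$\sum_{i=1}^nx_i|x_i|u_i\ge\sum_{i=1}^n\Big[x_i^2-2(g_i-x_i)^2-\delta(x_i^2+g_i^2)\Big]-Cn\rho^2-CB_n,$$

where $C$ depends only on $\beta_1,\beta_2,\delta$, and

$$\rho=\epsilon+h\log(2+h/\epsilon),\qquad B_n=|x_nm_n|+x_n^2\Lambda_n+\sum_{i\le n}\beta_2^i(x_i^2+P_i+v_i).$$

*Proof.* See Appendix A.2.

**Lemma 3 (Perturbed inputs).** Suppose $|g_r-g_r'|\le\Delta(1+i-r)$ for all $r\le i$. Then, with $C=C(\beta_1,\beta_2)$,

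$$|u_i-u_i'|\le\frac{C\Delta}{\sqrt{\hat v_i'}+\epsilon}.$$

In particular, if $g_r'\equiv g'\ne0$, then $|u_i-\operatorname{sign}g'|\le(C\Delta+\epsilon)/|g'|$.

*Proof.* See Appendix A.3.

For i.i.d. variables $s_r$ with $|s_r|\le\Sigma$, put $\pi_r=(1-\beta_1)\beta_1^r$ and $\pi_r'=(1-\beta_2)\beta_2^r$. Define the stationary output and its mean by

$$u_\infty(\zeta)=\frac{\sum_{r\ge0}\pi_r(\zeta+s_r)}{\big(\sum_{r\ge0}\pi_r'(\zeta+s_r)^2\big)^{1/2}+\epsilon},\qquad\Phi(\zeta)=\mathbb E\,u_\infty(\zeta).$$

**Lemma 4 (Averaging).** Suppose each $s_r$ is $\mathcal F_r$-measurable and independent of $\mathcal F_{r-1}$. Feed Adam the inputs $\zeta+s_r$, $r\ge1$, where $\zeta$ is $\mathcal F_i$-measurable. Then $\Phi$ is Lipschitz, and

$$\big|\mathbb E[u_{i+n}\mid\mathcal F_i]-\Phi(\zeta)\big|\le C\beta_2^{n/2},$$

$$\mathbb P\Big(\Big|\sum_{n=1}^q\big(u_{i+n}-\Phi(\zeta)\big)\Big|>C+t\ \Big|\ \mathcal F_i\Big)\le2e^{-ct^2/q}.$$

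The constants depend only on $\beta_1,\beta_2,\epsilon,\Sigma$. The lemma also holds for $\epsilon=0$ on the range $\zeta\ge\Sigma+1/4$.

*Proof.* See Appendix A.4.

### 3.3 Evolution Analysis

The agents always stay close to one another, so any failure is shared by the whole network.

**Lemma 5 (Network disagreement).** Let $d_0=\max_k\|w_{k,0}-w_{c,0}\|_\infty$. There is a geometrically decaying sequence $d_i\le d_0$ such that

$$\|w_{k,i}-w_{c,i}\|_\infty\le d_i+\mu U\tau.$$

*Proof.* See Appendix B.1.

**Theorem 1 (Stability below the threshold).** Suppose Assumption 3 holds with $\kappa<3+2\sqrt2$. For every $\mu>0$, every initialization and every agent,

$$\limsup_{n\to\infty}\frac1n\sum_{i=1}^n\mathbb E\|w_{k,i}-w^o\|^2\le C\left[\frac{\sigma^2}{\bar L^2}+M\Big(\frac\epsilon{\bar L}+\mu\tau+\mu\log\big(2+\tfrac{\mu\bar L}\epsilon\big)\Big)^2\right],$$

where $C$ depends only on $\beta_1,\beta_2,\kappa$.

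*Proof.* See Appendix B.2.

**Theorem 2 (Divergence above the threshold).** Fix $A$, the Adam parameters and $\nu,L$. Suppose one of the following holds:

1. $K$ is even and $\kappa>3+2\sqrt2$.
2. $K\ge3$ and $\gamma^2>(\lfloor K/2\rfloor+1)/K$.

Then there are quadratic tasks satisfying Assumption 3 with $w^o=0$ and $\sigma=0$, and a constant $\chi>0$, with the following properties.

(a) Let $\mu,\delta>0$. If $r_0$ is large enough and $\|w_{k,0}-r_0\mathbf 1\|_\infty\le1/2$ for all $k$, then with probability at least $1-\delta$,

$$\liminf_{i\to\infty}\|w_{k,i}\|/i\ge\mu\chi\quad\text{for every }k.$$

(b) Centralized and non-cooperative Adam satisfy $\limsup_i\|w_i\|\le C(\mu+\epsilon)$ from every initialization.

In case 1, $M=2$ and each agent has two tasks. In case 2, $M=K$ and each agent has one task, so the recursion is deterministic.

*Proof.* See Appendix C.1.

The theorem includes the complete graph. Thus a fully connected network with local moments is not equivalent to a central processor.

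Divergence also occurs from random starting points. Take the direct sum of $n$ independent copies of either example, with independent standard Gaussian initial entries. The blocks evolve independently and each diverges with positive probability. The network therefore diverges with probability at least $1-e^{-cn}$.

Quadratic losses have unbounded gradients, but the failure does not depend on this.

**Corollary 1 (Failure under the original assumptions).** For $K\ge3$ and any $\alpha>0$, there are convex tasks with a common minimizer that satisfy the assumptions of Theorem 2 of Kayaalp et al. [2020] and have the following property. For all sufficiently small $\mu+\epsilon$, recursion (2) diverges from a fixed common initial model. The gradient norm of the aggregate MAML objective at $w_{c,i}$ exceeds a constant independent of $\mu$ at every iteration.

*Proof.* See Appendix C.2.

The term $\sigma^2$ in Theorem 1 does not vanish with $\mu$. We next ask whether the error vanishes when the agents share an optimum and the noise is symmetric:

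$$g_{k,i}=H_k(w_{k,i-1}-w^o)+s_{k,i},\qquad\nu I\preceq H_k\preceq LI.\tag{4}$$

Here the $s_{k,i}$ are bounded, symmetric, independent across agents and i.i.d. in time. By (1), this describes agents whose tasks have an agent-specific curvature and minimizers distributed symmetrically around $w^o$.

**Theorem 3 (Accuracy threshold).** Consider (4) with a common initial model $w_0$. All constants below are independent of $\mu$.

(a) Suppose $\gamma\sqrt K<1$, that is, $\kappa<(\sqrt K+1)/(\sqrt K-1)$. For $w_0$ in a fixed neighborhood of $w^o$ and all small $\mu$,

$$\mathbb E\|w_{k,i}-w^o\|^2\le C\mu\log(1/\mu)\qquad\text{for }\ C\mu^{-1}\log(1/\mu)\le i\le\mu^{-3}.$$

(b) Suppose $\gamma\sqrt K>1$. There is an instance with $M=K$ such that the following holds whenever $w_0-w^o$ has positive entries, however small. With probability tending to one as $\mu\to0$, we have $\|w_{c,i}-w^o\|\ge c$ for all $i\le\mu^{-3}$, and $\|w_{c,i}-w^o\|\ge1$ for $C/\mu\le i\le\mu^{-3}$.

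*Proof.* See Appendix D.

Centralized Adam is the case $K=1$, where part (a) applies for every $\kappa$. For large networks, the admissible condition number is only about $1+2/\sqrt K$.

## 4 Examples

### 4.1 A Six-Agent Network

Kayaalp et al. [2020] experiment with six agents. For every network of that size, our results give the following regimes.

| Condition number | Mean-square stability | Small error near the optimum in (4) |
|---|---|---|
| $\kappa<\frac{\sqrt6+1}{\sqrt6-1}\approx2.38$ | guaranteed | guaranteed |
| between the thresholds | guaranteed | can fail |
| $\kappa>3+2\sqrt2\approx5.83$ | can fail | can fail |

These are worst-case statements, and they do not contradict the reported experiments.

### 4.2 The Effect of the Inner Loop

For quadratic tasks with curvatures in $I=[\lambda_-,\lambda_+]$, the relevant condition number is $\max_I\varphi/\min_I\varphi$. If $\lambda_-<\lambda_+$ and $\alpha>0$ is fixed, this ratio tends to infinity with $N$. Enough inner steps therefore always make divergence possible for $K\ge2$.

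One well-chosen inner step has the opposite effect. For $N=1$, some $\alpha$ achieves $\kappa<\kappa^\star$ exactly when

$$\frac{\lambda_+}{\lambda_-}<\frac{\sin^2(\pi/3-\psi)}{\sin^2\psi}\approx30.7,\qquad\psi=\tfrac13\arcsin(\sqrt2-1).$$

To see this, put $f(x)=x(1-x)^2$ and consider intervals $\alpha I$ on which $\max f<\kappa^\star\min f$. Such an interval excludes $1$. If it lies in $(0,1/3]$, $[1/3,1)$ or $(1,\infty)$, its endpoint ratio is below $9\kappa^\star/4$, $3$ or $(\kappa^\star)^{1/3}$, respectively.

Otherwise it contains the local maximizer $1/3$, and the condition becomes $f>4/(27\kappa^\star)$ on the interval. The identity $f(\frac43\sin^2t)=\frac4{27}\sin^23t$ then gives the two limiting endpoints.

## 5 Conclusion

A common minimizer and strong convexity do not suffice to make Dif-MAML with Adam stable. The condition $\kappa<3+2\sqrt2$ does suffice, and its constant cannot be increased on any network of even size. A guarantee of vanishing error under symmetric noise requires a condition that tightens as the network grows.

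We have not settled equality at either threshold, or the $O(1/K)$ gap for odd $K$. Theorem 3(a) is local, and we do not know whether its threshold also guarantees global convergence.

# APPENDIX

Dividing all gradients and $\epsilon$ by $\bar L$ leaves the iterates unchanged. We therefore take $\bar L=1$ and $w^o=0$.

## A Proofs for the Adam Direction

### A.1 Proof of Lemma 1

Put $b=1-\beta_2$ and $b'=U^{-2}\in[b,1]$. We have

$$v_i=b'P_i+(1-b')Y_{i-1}.$$

Indeed, both sides agree at $i=1$. The right side minus $\beta_2$ times its predecessor equals $b'(P_i-\beta_1P_{i-1})=bg_i^2$.

Let $t=(P_i+\epsilon_0^2)/(Y_{i-1}+\epsilon_0^2)-1>-1$. Then

$$u_i^2\overset{(a)}\le\frac{P_i/(1-\beta_1^i)}{v_i/(1-\beta_2^i)+\epsilon^2}\overset{(b)}\le\frac{P_i+\epsilon_0^2}{v_i+\epsilon_0^2}=\frac{1+t}{1+b't}=1+\frac{(1-b')t}{1+b't},$$

where (a) is Jensen's inequality and (b) uses $\beta_1\le\beta_2$. The last expression is at most $1/b'=U^2$. Finally,

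$$\frac t{1+b't}\le\frac t{1+bt}\le\frac{\log(1+bt)}b=\frac{\Lambda_i-\Lambda_{i-1}}b.\qquad\blacksquare$$

### A.2 Proof of Lemma 2

Write $z=\sqrt{\hat v}+\epsilon$, so that $\hat m=uz$. For $x\ge0$,

$$\tfrac12x^2(1+u)^2+z^2(1+u^2)\ge\tfrac12(1+u)^2(x^2+z^2)\ge(1+u)^2xz\ge4x\hat m.$$

Rearranging, and changing the signs of $x,u,\hat m$ when $x<0$, gives

$$x|x|u\ge4x\hat m-\hat m^2-z^2-x^2-\tfrac12x^2(u^2-1)\tag{5}$$

for every real $x$. We sum (5) over $i\le n$ and treat its terms separately.

First, $z_i^2\le(1+\delta)\hat v_i+2\epsilon^2/\delta$. Replacing $\hat m_i,\hat v_i$ by $m_i,v_i$ costs at most $C\beta_2^i(x_i^2+P_i+v_i)$. Also $m_i^2\le P_i$, and each of $\sum P_i$, $\sum v_i$ and $\sum Y_i$ is at most $\sum g_i^2$.

Second, $g_i-m_i=\frac{\beta_1}{1-\beta_1}(m_i-m_{i-1})$. Summation by parts gives

$$\sum x_i(g_i-m_i)\le C|x_nm_n|+Ch\sum|m_i|\le C|x_nm_n|+\delta\sum g_i^2+C_\delta nh^2.$$

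Third, Lemma 1, summation by parts and $x_i^2-x_{i+1}^2\le2h|x_i|$ give

$$\sum x_i^2(u_i^2-1)\le Cx_n^2\Lambda_n+C\sum h|x_i|\Lambda_i.$$

Since $\log(1+ab)\le\log(1+a)+b$ for $a,b\ge0$,

$$h\Lambda_i\le2h\log\Big(1+\frac{\sqrt{Y_i}}{\epsilon_0}\Big)\le2h\log\Big(1+\frac h{\delta\epsilon_0}\Big)+2\delta\sqrt{Y_i}.$$

Hence $h|x_i|\Lambda_i\le2\delta(x_i^2+Y_i)+C_\delta\rho^2$.

Combining these estimates yields

$$\sum x_i|x_i|u_i\ge\sum(4x_ig_i-2g_i^2-x_i^2)-C\delta\sum(x_i^2+g_i^2)-C_\delta n\rho^2-CB_n,$$

with $C$ independent of $\delta$. Use $4xg-2g^2-x^2=x^2-2(g-x)^2$ and rescale $\delta$. $\blacksquare$

### A.3 Proof of Lemma 3

The quantity $\hat m_i$ is a weighted mean, and $\sqrt{\hat v_i}$ is a weighted Euclidean norm. Both give weight at most $\beta_2^{i-r}$ to input $r$. By the triangle inequality, each changes by at most $C\Delta$. The first claim follows from $|u|\le U$ and

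$$u-u'=\frac{(\hat m-\hat m')+u(\sqrt{\hat v'}-\sqrt{\hat v})}{\sqrt{\hat v'}+\epsilon}.\tag{6}$$

A constant input $g'$ produces $u'=g'/(|g'|+\epsilon)$, which gives the second claim. $\blacksquare$

### A.4 Proof of Lemma 4

All denominators are at least $\epsilon$, or at least $1/4$ in the case $\epsilon=0$. The bound $|u|\le U$ extends by limits to that case and to $u_\infty$. Thus (6) shows that $u_\infty$ and $\Phi$ are Lipschitz in $\zeta$.

Regard $\hat m_{i+n}$ and $\sqrt{\hat v_{i+n}}$ as the mean and the $L^2$ norm of an input chosen at a random geometric lag. Conditioning the lag to be less than $n$ changes it with probability at most $\beta_2^n$, under a suitable coupling. This changes either quantity by at most $2\Sigma\beta_2^{n/2}$.

The same estimate holds for $u_\infty$, and the two truncated outputs have the same law given $\mathcal F_i$. Identity (6) now gives the bound on the mean.

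Changing $s_r$ changes $u_{r+n}$ by at most $C\beta_2^{n/2}$, so it changes the sum of outputs by at most a constant $C_1$. A function of $q$ independent variables with this property deviates from its mean by more than $t$ with probability at most $2e^{-2t^2/(qC_1^2)}$ [McDiarmid, 1989]. Apply this conditionally on $\mathcal F_i$. $\blacksquare$

## B Proofs for Stability

### B.1 Proof of Lemma 5

Unrolling (2) gives

$$w_{k,i}-w_{c,i}=\sum_\ell(A^i)_{\ell k}(w_{\ell,0}-w_{c,0})-\mu\sum_{r=1}^i\sum_\ell\Big((A^{i-r+1})_{\ell k}-\frac1K\Big)u_{\ell,r}.$$

In the maximum norm, the first term is at most $d_0$ and decays geometrically. The second is at most $\mu U\tau$. $\blacksquare$

### B.2 Proof of Theorem 1

Let $x_i=w_{c,i-1}$, $h=\mu U$ and $V(x)=\frac13\sum_j|x_j|^3$. Taylor's theorem gives

$$V(x_{i+1})\le V(x_i)-\frac\mu K\sum_{k,j}x_{i,j}|x_{i,j}|u_{k,i,j}+h^2\sum_j(|x_{i,j}|+h).\tag{7}$$

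By (3), Lemma 5 and Young's inequality,

$$\mathbb E\|g_{k,i}-x_i\|^2\le(\gamma^2+\delta)\mathbb E\|x_i\|^2+C_\delta\big(\sigma^2+Mh^2\tau^2+Md_{i-1}^2\big).\tag{8}$$

Sum (7), apply Lemma 2 to every agent and coordinate, and insert (8). We obtain

$$(1-2\gamma^2-C\delta)\sum_{i=1}^n\mathbb E\|x_i\|^2\le C_\delta n\big(\sigma^2+M\rho^2+Mh^2\tau^2\big)+\mathbb E\Big[C_\delta\bar B_n-\frac{V(x_{n+1})}\mu\Big]+C'.\tag{9}$$

Here $\bar B_n$ is $B_n$ summed over coordinates and averaged over agents. The constant $C'$ may depend on everything except $n$.

We show that the expectation on the right is bounded above uniformly in $n$. Since $\|x_i\|\le C'i$, (8) shows that the geometrically weighted sum in $\bar B_n$ has bounded expectation.

Let $Z^3=\mathbb E\|x_{n+1}\|^3$. We have $\|x_i\|\le\|x_{n+1}\|+C'(n+1-i)$, and the weights in $P_n,Y_n$ decay geometrically in $n-i$. Hence

$$\mathbb EP_n+\mathbb EY_n\le C'(1+Z)^2.$$

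Using $m_n^2\le P_n$, $\Lambda_n\le C'Y_n^{1/3}$ and Hölder's inequality, we get $\mathbb E\bar B_n\le C'(1+Z)^{8/3}$. On the other hand, $\mathbb EV(x_{n+1})\ge Z^3/(3\sqrt M)$. The cubic term dominates, which proves the uniform bound.

Since $\gamma^2<1/2$, we can choose $\delta$ so that the coefficient on the left of (9) is positive. Divide by $n$, let $n\to\infty$, and use Lemma 5 to pass from the centroid to agent $k$. $\blacksquare$

## C Proofs for Divergence

For $S\subset\{1,\dots,M\}$ of size $0<p<M$, define

$$E_S=\frac1{\sqrt{pM}}\Big[p\operatorname{diag}(\mathbf 1_{S^c}-\mathbf 1_S)-\mathbf 1_S\mathbf 1_{S^c}^{\mathsf T}-\mathbf 1_{S^c}\mathbf 1_S^{\mathsf T}\Big].$$

This symmetric matrix is a reflection on the span of $\mathbf 1_S$ and $\mathbf 1_{S^c}$. Its remaining eigenvalues are $\pm\sqrt{p/M}$. Its off-diagonal entries are non-positive, and

$$\|E_S\|=1,\qquad E_S\mathbf 1=-\sqrt{M/p}\;\mathbf 1_S.\tag{10}$$

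### C.1 Proof of Theorem 2

**Part (b).** Consider one copy of Adam with inputs $(H+\Delta_i)w_{i-1}$, where $H\succ0$ and $\|\Delta_i\|\le\eta\le1$. Apply Lemma 3 coordinatewise, with the constant comparison input $Hw_{i-1}$. This gives

$$\langle Hw_{i-1},u_i\rangle\ge\|Hw_{i-1}\|_1-C(\eta\|w_{i-1}\|+\mu+\epsilon).$$

For sufficiently small $\eta$, independent of $\mu$, the function $J(w)=\frac12w^{\mathsf T}Hw$ therefore satisfies

$$J(w_i)\le J(w_{i-1})-c\mu\|w_{i-1}\|+C\mu(\mu+\epsilon).$$

Thus $J$ decreases by a fixed amount outside a ball of radius $C(\mu+\epsilon)$. Steps have length at most $C\mu$, so $\limsup\|w_i\|\le C(\mu+\epsilon)$. In the constructions below, both baselines have this form, with $\eta$ as small as we wish.

**Part (a), case 2.** Let $M=K$ and $p=\lfloor K/2\rfloor+1$. Give agent $k$ the meta-Hessian $H_k=I+\gamma E_{S_k}$, where $S_k=\{k,\dots,k+p-1\}$ modulo $K$.

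By (10), $H_k\mathbf 1$ is negative on $S_k$ and positive elsewhere. Each coordinate belongs to $p$ of these sets. The average sign vector is therefore $-\chi\mathbf 1$, with $\chi=(2p-K)/K>0$.

Choose $\delta_0>0$ so that these signs persist on the set

$$\mathcal C=\{t\mathbf 1+z:\ t\ge r_0,\ \|z\|_\infty\le\delta_0t\},$$

with all gradient entries at least $G=cr_0$ in magnitude. Whenever $w_{c,i-1}\in\mathcal C$, Lemmas 3 and 5 give

$$\|\bar u_i+\chi\mathbf 1\|_\infty\le C(d_0+\mu+\epsilon)/G.\tag{11}$$

For large $r_0$, this is at most $\delta_0\chi$. Induction then yields $\|w_{c,i}-t_i\mathbf 1\|_\infty\le\delta_0t_i$ with $t_i=r_0+\mu\chi i$. Lemma 5 gives (a), after reducing $\chi$ by the factor $1-\delta_0$.

**Part (a), case 1.** Here the signs will tie, and task sampling will weaken the agents that push toward the origin.

Since $\gamma>1/\sqrt2$, we can choose $\theta\in(0.5,0.52]$ and a small $\eta\in(0,1/4]$ with $\sqrt2\,\theta+\eta\le\gamma$. Half of the agents have the two equally likely meta-Hessians

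$$\begin{pmatrix}1-\theta&-\theta\\-\theta&1+\theta+\eta\xi\end{pmatrix},\qquad\xi=\pm1.$$

The other half have the same matrices with the coordinates exchanged. Each agent samples one task per iteration. All spectra lie in $[1-\gamma,1+\gamma]$.

Let $j'=3-j$. At a point $x$, half of the agents see the noiseless gradient entry $(1-\theta)x_j-\theta x_{j'}$ on coordinate $j$. The others see

$$x_j(\zeta_j+\eta\xi),\qquad\zeta_j=1+\theta-\theta x_{j'}/x_j.$$

On the cone $\mathcal C'=\{x>0:\max x\le\frac32\min x\}$, we have $\zeta_j\in[1/2,3/2]$.

*Step 1: noise weakens the direction.* Define $\Phi$ using $s_r=\eta\xi_r$ and $\epsilon=0$. We claim that $\Phi(\zeta)<1$ on $[1/2,3/2]$.

For positive $\epsilon$ and bounded inputs, Lemma 1 gives $\sum_{i\le n}u_i^2\le n+O(1)$. Hence $\mathbb Eu_\infty^2\le1$, and this passes to $\epsilon=0$ by dominated convergence.

If $\Phi(\zeta)\ge1$, it follows that $u_\infty=1$ almost surely. By continuity in the product topology, $u_\infty=1$ for every sequence of signs. Now take the latest input to be $\zeta-\eta$ and all earlier inputs to be $\zeta+\eta$. The numerator of $u_\infty$ is

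$$\zeta+(2\beta_1-1)\eta\le\zeta+(2\beta_2-1)\eta<\sqrt{\beta_2(\zeta+\eta)^2+(1-\beta_2)(\zeta-\eta)^2}.$$

The right side is its denominator, a contradiction. By compactness, $\Phi\le1-4\chi$ on $[1/2,3/2]$ for some $\chi\in(0,1/4]$.

*Step 2: one window.* Fix $\mu$. Suppose $x=w_{c,i}\in\mathcal C'$, put $a=\min x$, and consider the next $q=\lceil\sqrt a\rceil$ iterations. All estimates in this step are for large $a$.

Compare the actual inputs with the same sampled gradients evaluated at $x$. Lemma 3 applies with $\Delta=O(q)$. Wherever the comparison inputs have magnitude at least $ca$, the outputs differ by $O(a^{-1/2})$. Setting $\epsilon=0$ there costs a further $O(1/a)$, and makes the output invariant to the scale of the inputs.

By Lemma 4, outside an event of conditional probability at most $Ce^{-cq}$, every noisy coordinate has average output at most $1-3\chi$ over the window. Assume this holds.

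- If $x_j\le a+2\mu Uq$, the noiseless comparison inputs on coordinate $j$ are at most $-(2\theta-1)a+O(q)$. The corresponding outputs are $-1+o(1)$. Thus coordinate $j$ increases by at least $(3\chi/2-o(1))\mu q\ge\chi\mu q$.
- Any other coordinate ends the window above $a+\mu Uq$.

So the minimum increases by at least $\chi\mu q$.

The window also ends in $\mathcal C'$. This is immediate if $\max x\le\frac54a$, because the displacement is $O(\sqrt a)$. Otherwise, all comparison inputs on the larger coordinate lie in $[0.06\max x,\,2\max x]$. That coordinate then decreases while the smaller one increases, and they cannot cross within the window.

*Step 3: iteration.* For large $r_0$, each successful window increases $a$ by at least one. The total failure probability is at most

$$C\sum_{n\ge0}e^{-c\sqrt{r_0-1+n}},$$

which tends to zero as $r_0\to\infty$. If no window fails, then $\min w_{c,i}\ge\mu\chi i$ at the ends of windows. The displacement within a window is $o(a)$, so Lemma 5 gives (a). $\blacksquare$

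### C.2 Proof of Corollary 1

Take $H_k$ from case 2, with any admissible $\gamma<1$. Give agent $k$ the single noiseless task

$$J_k(w)=(1+w^{\mathsf T}H_kw)^{1/2}.$$

This loss is convex and bounded below, and its derivatives of orders one, two and three are bounded. It therefore satisfies the cited assumptions.

The one-step objective $\overline J_k(w)=J_k(w-\alpha\nabla J_k(w))$ is minimized at zero and has a Lipschitz gradient. Since $\nabla^2J_k(w)=O(1/\|w\|)$,

$$\nabla\overline J_k(w)=\frac{H_kw}{\sqrt{w^{\mathsf T}H_kw}}+O(1/\|w\|).$$

For large fixed $r_0$, the gradient entries on $\mathcal C$ thus have the signs of $H_k\mathbf 1$ and magnitudes at least a constant $G>0$. Start every agent at $r_0\mathbf 1$, so that $d_0=0$. For small $\mu+\epsilon$, (11) and the induction following it apply unchanged.

Finally, on $\mathcal C$, every $\nabla\overline J_k(w)$ has inner product at least $\frac12\sqrt{1-\gamma}$ with $w/\|w\|$. The same holds for their average. $\blacksquare$

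## D Proof of Theorem 3

### D.1 The Mean Recursion

Write $x_i=w_{c,i}$. Let $\Phi_{kj}$ be the mean response to coordinate $j$ of agent $k$'s noise, and define

$$F_j(x)=\frac1K\sum_k\Phi_{kj}\big((H_kx)_j\big).$$

By Lemmas 3 and 5, replacing all of agent $k$'s inputs by $H_kx_i+s_{k,r}$ changes its output at time $i+n$ by $O(n\mu)$. Lemma 4 then gives

$$\mathbb E[\bar u_{i+n}\mid\mathcal F_i]=F(x_i)+O(n\mu+\beta_2^{n/2}).\tag{12}$$

Set $q=\lceil\mu^{-1/2}\rceil$. Apply the tail bound of Lemma 4 with $t=q\mu^{1/5}$ and take a union bound. Outside an event of probability at most $C\mu^{-3}e^{-c\mu^{-1/10}}$,

$$x_{i+q}=x_i-q\mu\big[F(x_i)+O(\mu^{1/5})\big]\qquad\text{for all }i\le\mu^{-3}.\tag{13}$$

### D.2 Part (a)

Symmetry gives $\Phi_{kj}(0)=0$. We first show that $\Phi_{kj}'(0)>0$.

If the noise is identically zero, this derivative is $1/\epsilon$. Otherwise, put $m=\sum\pi_rs_r$, $\tilde m=\sum\pi_r's_r$ and $v=\sum\pi_r's_r^2$, so that $v>0$ almost surely. Given the magnitudes $|s_r|$, the signs are independent and uniform. The conditional mean of $m\tilde m$ is therefore $\sum\pi_r\pi_r's_r^2\le v$. Since $u_\infty$ is uniformly Lipschitz, dominated convergence gives

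$$\Phi_{kj}'(0)=\mathbb E\left[\frac1{\sqrt v+\epsilon}-\frac{m\tilde m}{\sqrt v(\sqrt v+\epsilon)^2}\right]\ge\mathbb E\frac\epsilon{(\sqrt v+\epsilon)^2}>0.$$

Let $D_k=\operatorname{diag}(\Phi_{kj}'(0))$ and $D=\frac1K\sum_kD_k$. Then $D^{-1}F(x)=x+y+o(\|x\|)$, where each $y_j$ is a convex combination of the numbers $((H_k-I)x)_j$. Consequently,

$$\|y\|^2\le\sum_k\|(H_k-I)x\|^2\le K\gamma^2\|x\|^2.$$

Put $W(x)=x^{\mathsf T}D^{-1}x$. Since $\gamma\sqrt K<1$, there are $c,W_0>0$ such that

$$\langle D^{-1}x,F(x)\rangle\ge cW(x)\qquad\text{whenever }W(x)\le W_0.\tag{14}$$

Suppose $W(w_0)\le W_0/2$. On the event (13), as long as $W(x_i)\le W_0$,

$$W(x_{i+q})\le(1-2cq\mu)W(x_i)+Cq\mu^{6/5}.$$

For small $\mu$, this keeps $W\le W_0/2$ at multiples of $q$. Hence $W\le W_0$ at all times up to $\mu^{-3}$. The exceptional event contributes less than any power of $\mu$ to the expectations below, because $\|x_i\|\le C\mu^{-2}$.

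Choose $n=O(\log(1/\mu))$ with $\beta_2^{n/2}\le\mu$. Using $\|x_{i-1}-x_{i-n}\|\le Cn\mu$, (12) and (14), we obtain

$$\mathbb E\langle D^{-1}x_{i-1},\bar u_i\rangle\ge c\,\mathbb EW(x_{i-1})-Cn\mu$$

for $n\le i\le\mu^{-3}$. Therefore

$$\mathbb EW(x_i)\le(1-2c\mu)\mathbb EW(x_{i-1})+Cn\mu^2.$$

Iterating and applying Lemma 5 proves (a).

### D.3 Part (b)

Let $M=K$, $H_k=I+\gamma E_{\{k\}}$ and $\omega=\gamma\sqrt K-1>0$. By (10), the vector $H_k\mathbf 1$ equals $-\omega$ on coordinate $k$ and $1$ elsewhere. With independent uniform signs $\xi_{k,i}$, set

$$s_{k,i}=\Sigma\,\xi_{k,i}(\mathbf 1-\mathbf 1_{\{k\}}),\qquad\Sigma=4K(2+\epsilon/\omega).$$

This corresponds to sampling one of two tasks, with minimizers $\pm\Sigma H_k^{-1}(\mathbf 1-\mathbf 1_{\{k\}})$.

We have $\Phi_{jj}(\zeta)=\zeta/(|\zeta|+\epsilon)$. For $k\ne j$, we claim that

$$\Phi_{kj}(\zeta)\le2\max(\zeta,0)/\Sigma\qquad\text{for }\zeta\le\Sigma/2.\tag{15}$$

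Condition on all noise values except $s_r$, and put $T=\sum_{r'\ne r}\pi_{r'}'(\zeta+s_{r'})^2$. The conditional mean of term $r$ in $u_\infty$ is

$$\frac{\pi_r}2\big[f(\Sigma+\zeta)-f(\Sigma-\zeta)\big],\qquad f(z)=\frac z{\sqrt{\pi_r'z^2+T}+\epsilon}.$$

Since $f$ is increasing, this is non-positive for $\zeta\le0$. For $0\le\zeta\le\Sigma/2$, the denominator is at least $\Sigma/2$ on $[\Sigma-\zeta,\Sigma+\zeta]$, so $f'\le2/\Sigma$ there. Summing over $r$ proves (15).

Let $a_0=\min(1,\min_jw_{0,j})$ and $h=q\mu$. Suppose $a=\min x\in[a_0,2]$, and consider a coordinate with $x_j\le a+2Uh$. The off-diagonal entries of $H_k$ are non-positive, so

$$(H_kx)_j\le a(H_k\mathbf 1)_j+Ch.$$

By (15) and the choice of $\Sigma$,

$$KF_j(x)\le-\frac{\omega a}{2\omega+\epsilon}+\frac{2Ka}\Sigma+Ch\le-\frac{\omega a_0}{2(2\omega+\epsilon)}+Ch.$$

On the event (13), and for small $\mu$, this coordinate increases by at least $ch$ during the next $q$ iterations. Every other coordinate stays above $a+Uh$.

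Thus the minimum increases by at least $ch$ per window while it lies in $[a_0,2]$. It can fall by at most $Uh$ within any window. It follows that the minimum stays above $a_0/2$ through time $\mu^{-3}$, and stays above $1$ from time $C/\mu$ onward within that horizon. $\blacksquare$
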